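\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{mathtools,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{The price of fast integration for the mean of random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier coefficients of the mean of random functions can be estimated by reweighting the $n$ random design points so that smooth functions are integrated faster than at the Monte Carlo rate. The reweighting multiplies the noise variance by a factor $\varrho$. We determine how small this factor can be. For control neighbors, its limit lies in $(2,5/2]$ in every dimension $D$. Among all weights with $\varrho\le 1+\epsilon$, $1/n\le\epsilon\le1$, the best root mean squared integration error for regularity $s$ is of order $n^{-1/2}(n\epsilon)^{-s/D}$. On Sobolev classes we find the exact constant for small $\epsilon$. The bounds are attained by exactly unbiased convex weights. In particular, changing each equal weight by at most one percent is enough to reach the optimal rate $n^{-1/2-s/D}$, for any $s>0$ and without logarithmic loss. We deduce a mean function estimator free of the factor $\varrho$, and the exact second-order minimax risk for the integral of a regression function.
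\end{abstract}

\section{Introduction}

In many longitudinal and spatial studies, each curve or surface is measured with error at a few random locations. The mean function is then estimated from the pooled measurements, at rates which are well understood \citep{CY,ZW}. A plain average of these measurements has two sources of error. One comes from the noise and the variation between curves. The other is a numerical integration error, due to the uneven spread of the design points.

\citet{KP} make the second error negligible by using the \emph{control neighbors} weights of \citet{LPSZ}. With $n$ points in dimension $D$, these weights integrate functions of H\"older regularity $s\le1$ without bias and at the rate $n^{-1/2-s/D}$, which is optimal \citep{B}. However, the leading variance term of the resulting estimator carries a factor $\varrho(D)$. Kassi and Patilea show that $\varrho(1)=5/2$, and bound $\varrho(D)$ by an exponential function of $D$. We ask whether such a factor is the unavoidable price of fast integration. More precisely, how accurately can independent design points integrate if the noise variance may only be multiplied by $1+\epsilon$?

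Factors of this kind are familiar for particular methods. Spacings weights cost $3/2$ in kernel regression \citep{CM}, and matching with a fixed number of neighbors is inefficient \citep{AI}. The usual remedy is to enlarge the neighborhoods. For $D=1$, spacings of order $2h$ cost $1+1/(2h)$; see \citet[Section 4.2]{E} and, for functional data, \citet{PS}. Calibration and balancing methods minimize the dispersion of the weights under prescribed moment constraints \citep{DS,Z}. We are not aware of a result giving the best possible exchange between the two errors over a regularity class.

On the integration side, fitted control variates improve on the Monte Carlo rate \citep{OGC,PSe}, and with sample splitting they give the optimal rate at higher regularities \citep{KNS}. The weights implied by these methods may be negative. The unbiased rules of \citet{CG} require stratified points. Positive weights on independent points were obtained by \citet{MN} and \citet{NSU}, with high probability and with a logarithmic oversampling of the points drawn. Our weights are exactly unbiased, stay uniformly close to $1/n$ for \emph{every} design, and lose no logarithm.

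Section \ref{sec:setup} describes the model and gives a formula for $\varrho(D)$. Section \ref{sec:tools} contains our two tools, an inequality satisfied by all weights and a new rule based on \emph{stopped control variates}. In Section \ref{sec:main} we show that they match, which gives the order of the \emph{optimal trade-off} on H\"older classes and its exact constant on Sobolev classes. Section \ref{sec:mean} returns to the estimation of the mean. All proofs are in the Appendix.

\section{The setup}\label{sec:setup}

The domain is $\T=[0,1]^D$. We write $|\cdot|$ for the Euclidean and the operator norm, $B(x,\rho)$ for a Euclidean ball, and $\omega_D$ for the volume of $B(0,1)$. The norm of $L^2(\T)$ is $\|\cdot\|_2$, and the usual H\"older norm is $\|\cdot\|_{C^s}$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

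\subsection{Data}

The random functions $X_1,\dots,X_N$ are observed through
\[
Y_{i,m}=X_i(T_{i,m})+\sigma(T_{i,m})e_{i,m}=\mu(T_{i,m})+\eta_{i,m},\qquad 1\le m\le M_i,
\]
where the $M_i$ are non-random. We index the $n=\sum_iM_i$ pairs $(i,m)$ by $l=1,\dots,n$.

\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(H1)] The $T_l$ are independent with a known law $P$ on $\T$, whose density satisfies $0<C_0\le f\le C_1$.
\item[(H2)] The density $f$ is continuous.
\item[(D1)] The $X_i$ are independent copies of a measurable process $X$ with continuous mean $\mu$ and continuous covariance $\gamma$. The $e_l$ are independent and centered with unit variance, and $\sigma$ is bounded. The curves, the design and the errors are mutually independent.
\end{enumerate}

Assumption (H2) is only needed for exact constants. We set
\[
\tau^2(t)=\sigma^2(t)+\gamma(t,t),\qquad \kappa=\frac{\sum_iM_i(M_i-1)}{n(n-1)}.
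\]
We write $\|\cdot\|_P$ and $\Var_P$ for the norm and the variance in $L^2(P)$.

\subsection{Integration rules and variance inflation}

Let $I(\varphi)=\int\varphi\,{\rm d}P$. A coefficient $\int\mu\phi$ of the mean equals $I(\mu\phi/f)$.

\begin{definition}
A \emph{rule} is a vector $w=(w_1,\dots,w_n)$ with $\sum_lw_l=1$, which is a function of the design and possibly of an independent randomization. Let $\widehat I(\varphi)=\sum_lw_l\varphi(T_l)$. The rule is \emph{unbiased} if $\EE\widehat I(\varphi)=I(\varphi)$ for all bounded $\varphi$. Its \emph{variance inflation} and its \emph{normalized error} are
\[
\varrho(w)=n\,\EE\sum_lw_l^2=1+\frac1n\,\EE\sum_l(nw_l-1)^2,\qquad
S_w(\varphi)=n\,\EE\{\widehat I(\varphi)-I(\varphi)\}^2 .
\]
\end{definition}

If the values $\varphi(T_l)$ carry independent centered errors with constant variance $\tau^2$, then $n$ times the mean squared error of the rule is
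\begin{equation}\label{eq:risk}
\tau^2\varrho(w)+S_w(\varphi).
\end{equation}
Equal weights give $\varrho=1$ and $S_w(\varphi)=\Var_P\varphi$.

Let $\mathcal V_l^{(q)}$ be the Voronoi cell of $T_l$ in the design without $T_q$. The control neighbors weights are
\begin{equation}\label{eq:nn}
nw^{\rm NN}_l=1-\sum_{q\ne l}\big[\one\{T_q\in\mathcal V_l^{(q)}\}-P(\mathcal V_l^{(q)})\big].
\end{equation}
They form an unbiased rule, whose weights can be negative. The constant $\varrho(D)$ of \citet{KP} is the limit of $\varrho(w^{\rm NN})$.

\begin{proposition}\label{prop:nn}
Assume (H1) and (H2). Let $U$ be uniform on $B(0,1)$, let $\mathbf e=(1,0,\dots,0)$, and let $W=\vol\{B(\mathbf e,1)\cup B(U,|U|)\}/\omega_D$. Then
\[
\varrho(D)=2+2\,\EE\big[W^{-2}\one\{U_1>1/2\}\big].
\]
In particular, $2<\varrho(D)\le2+\min\{1/2,(3/4)^{D/2}\}$.
\end{proposition}

For $D=1$ this recovers $5/2$. A similar representation for the second moment of a Voronoi volume is due to \citet{DGLW}. Thus the price of control neighbors stays bounded with the dimension, but it always amounts to more than half of the sample.

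We compare rules on two classes. For $s>0$, let $\mathcal H^s$ be the set of functions with $\Var_P\varphi\le1$ whose partial derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $1$. For an integer $s\ge1$, let $\mathcal W^s$ be the set of functions in the Sobolev space $H^s(\T)$ with $\Var_P\varphi\le1$ and
\[
[\varphi]_s^2:=\sum_{\alpha_1+\dots+\alpha_D=s}\frac{s!}{\alpha_1!\cdots\alpha_D!}\int_\T(\partial^\alpha\varphi)^2\le1 .
\]
No periodicity is imposed. The quantity to be determined is
\[
\mathcal E_n(\epsilon;\mathcal F)=\inf_{w:\ \varrho(w)\le1+\epsilon}\ \sup_{\varphi\in\mathcal F}S_w(\varphi),
\]
where the infimum includes biased rules and signed weights.

\section{Reweighting independent design points}\label{sec:tools}

\subsection{A constraint on all weights}

It is a familiar rule of thumb that exact calibration on $p$ functions costs about $p$ observations. The following elementary inequality also gives the cost of a partial reduction of the error, by any method.

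\begin{proposition}\label{prop:sum}
Let the $T_l$ be independent with an arbitrary law $P$. Let $\psi_1,\dots,\psi_p$ be bounded, centered and orthonormal in $L^2(P)$, and let $b_1,\dots,b_p\ge0$. Every rule with $\varrho(w)<\infty$ satisfies
\begin{equation}\label{eq:sum}
\sum_kb_k\{1-S_w(\psi_k)^{1/2}\}\le\{\varrho(w)-1\}^{1/2}\Big\{(n-1)\sum_kb_k^2+\Var_P\Big(\sum_kb_k\psi_k^2\Big)\Big\}^{1/2}.
\end{equation}
For an unbiased rule the last variance can be omitted, and therefore
\begin{equation}\label{eq:sumunb}
\sum_k\{1-S_w(\psi_k)^{1/2}\}_+^2\le(n-1)\{\varrho(w)-1\}.
\end{equation}
\end{proposition}

In words, removing a fraction $b$ of the standard error in one direction costs at least about $b^2$ observations, and the costs of orthogonal directions add up.

\subsection{Stopped control variates}

We now build rules which pay no more than this. Cross-fitting \citep{CCD} and control variates that are updated along the sample \citep{KH} are known devices. The additional idea is to give each local fit a budget for modifying the weights. When the budget is spent, the fit is replaced by one on a larger cube. The decision only depends on the points already visited, so it creates no bias.

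Let $\mathcal D_j$ be the partition of $\T$ into cubes of side $2^{-j}$, and let $\nu_j=n2^{-jD}$. Fix a degree $r\ge0$. For a cube $Q$, let $\bpsi_Q$ be a column vector listing a basis of the polynomials of degree at most $r$, orthonormal for $P(\cdot\mid Q)$ and extended by zero outside $Q$. Let $\Pi_Q$ be the projection onto their span in $L^2(P)$, and set
\[
\Delta_j(\varphi)=\Big\|\varphi-\sum_{Q\in\mathcal D_j}\Pi_Q\varphi\Big\|_P\quad(j\ge0),\qquad \Delta_{-1}(\varphi)=(\Var_P\varphi)^{1/2}.
\]

Fix a finest level $J\ge0$. For $Q\in\mathcal D_J$, let $A_Q$ be a symmetric matrix with eigenvalues in $[0,1]$. We identify it with an operator on the span of $\bpsi_Q$, and require that it leaves $\one_Q$ unchanged. For the coarser cubes let $A_Q=\Id$. Finally, let $A=\sum_{Q\in\mathcal D_J}A_Q\Pi_Q$.

\begin{definition}\label{def:rule}
Let $4\le K\le n$ and $1\le\zeta\le\nu_J^{1/2}$, and define the budgets $z_j=\zeta\,2^{(J-j)D/4}\nu_j^{1/2}$. Permute the labels uniformly at random and cut them into $K$ folds whose sizes differ by at most one. For each fold $F$, with $n'=n-\operatorname{card}F$, proceed as follows.
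\begin{enumerate}
\item For $Q\in\mathcal D_0\cup\dots\cup\mathcal D_J$, let
\[
G_Q=\frac{\sum_{l\notin F}\bpsi_Q(T_l)\bpsi_Q(T_l)^\top}{n'P(Q)},\qquad
\widehat\varphi_Q=\bpsi_Q^\top A_QG_Q^{-1}\frac{\sum_{l\notin F}\bpsi_Q(T_l)\varphi(T_l)}{n'P(Q)}.
\]
The cube is \emph{admissible} if $G_Q\succeq\Id/2$. Otherwise $G_Q^{-1}$ stands for $0$. Start with vectors $Z_Q=0$.
\item Visit the labels $q\in F$ in turn. A cube $Q\in\mathcal D_j$ is \emph{open} if it is admissible and currently $|Z_Q|\le z_j$. If $\T$ is open, let $R_{Q,q}$ be the set of points for which $Q$ is the smallest open cube containing them. If not, let all the $R_{Q,q}$ be empty. Set $\widetilde\varphi_q=\sum_Q\widehat\varphi_Q\one_{R_{Q,q}}$, and then add
$(\bpsi_Q\one_{R_{Q,q}})(T_q)-I(\bpsi_Q\one_{R_{Q,q}})$
to each $Z_Q$.
\end{enumerate}
The \emph{stopped rule} is
$\widehat I(\varphi)=n^{-1}\sum_{q=1}^n\{\varphi(T_q)-\widetilde\varphi_q(T_q)+I(\widetilde\varphi_q)\}$.
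\end{definition}

The sets $R_{Q,q}$ do not depend on $\varphi$, so $\widehat I$ is linear. Its weights are given in \eqref{eq:weights}. They use $P$ only through polynomial moments on dyadic cubes.

\begin{proposition}\label{prop:rule}
Under (H1), the stopped rule is unbiased and its weights sum to one. There is a constant $C=C(r,D,C_0,C_1)$ such that:
\begin{enumerate}[(i)]
\item for every design, $\max_l|nw_l-1|\le CK\zeta\nu_J^{-1/2}$;
\item $\displaystyle n\{\varrho(w)-1\}\le\Big(\frac K{K-2}+\frac{CK}\zeta\Big)^2\tr A^2$;
\item for every $\varphi\in L^2(P)$,
\[
S_w(\varphi)^{1/2}\le\Big(1+\frac{CK}\zeta\Big)\|\varphi-A\varphi\|_P+\frac{CK}\zeta\sum_{j=-1}^{J-1}2^{-(r+2)(J-j)}\Delta_j(\varphi).
\]
\end{enumerate}
\end{proposition}

For large $K$ and $\zeta/K$, an eigenfunction of $A$ with eigenvalue $b$ contributes $b^2$ to (ii), and has leading term $1-b$ in (iii). This is the exchange rate in \eqref{eq:sumunb}.

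\section{The optimal trade-off}\label{sec:main}

\begin{theorem}\label{th:order}
Assume (H1) and let $s>0$. For all $n\ge1$ and $\epsilon\ge0$,
\[
\mathcal E_n(\epsilon;\mathcal H^s)\asymp\{1+n\min(\epsilon,1)\}^{-2s/D}.
\]
Moreover, for each $\delta\in[0,1]$ there is an unbiased rule such that, for every design,
\[
\frac{1-\delta}n\le w_l\le\frac{1+\delta}n,\qquad 1\le l\le n,
\]
and $\sup_{\varphi\in\mathcal H^s}S_w(\varphi)\le C(1+\delta^2n)^{-2s/D}$. This rule also satisfies $S_w(\varphi)\le C\Var_P\varphi$ on $L^2(P)$. The constants depend only on $s,D,C_0,C_1$.
\end{theorem}

\begin{remark}
A bound on every weight is much more restrictive than a bound on $\varrho$. By Theorem \ref{th:order}, with $\epsilon=\delta^2$, it only affects the constant. Any fixed $\delta>0$ gives the optimal rate $n^{-1/2-s/D}$.
\end{remark}

\begin{remark}
The price can be made small, but it cannot vanish, even for individual integrands. If $\varrho(w)\to1$, the seminorms $n^{s/D}S_w^{1/2}$ on $C^s$ have norms tending to infinity. By the Banach--Steinhaus theorem, the root mean squared error fails to be $O(n^{-1/2-s/D})$ for a residual set of integrands in $C^s$.
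\end{remark}

For the Sobolev class, define
\[
\mathfrak c=\frac{2s^2}{(s+D)(2s+D)}\,\frac{\omega_D}{(2\pi)^D}\int_\T f^{D/(2s)}.
\]

\begin{theorem}\label{th:sharp}
Assume (H1) and (H2), and let $s\ge1$ be an integer. If $\epsilon\to0$ and $n\epsilon\to\infty$, then
\[
\mathcal E_n(\epsilon;\mathcal W^s)=\Big(\frac{\mathfrak c}{n\epsilon}\Big)^{2s/D}\{1+o(1)\}.
\]
This value is attained by unbiased rules for which $\max_l|nw_l-1|\to0$ uniformly over the designs.
\end{theorem}

Thus unbiasedness and positivity cost nothing, even in the constant. For $D=s=1$ and the uniform design, the least root mean squared error is equivalent to $(3\pi\epsilon)^{-1}n^{-3/2}$. In Theorem \ref{th:sharp}, $\epsilon$ may decrease arbitrarily slowly. We do not determine the exact constant for fixed $\epsilon$.

\section{Consequences for mean estimation}\label{sec:mean}

For a trigonometric polynomial $\phi$, let
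\[
a(\phi)=\int_\T\mu\phi,\qquad
\widehat a(\phi)=\sum_lw_l\frac{Y_l\phi(T_l)}{f(T_l)},\qquad
\Xi(\phi)=\frac1n\sum_l\frac{\eta_l\phi(T_l)}{f(T_l)}.
\]
When $\phi$ is a basis function, $\widehat a(\phi)$ is the coefficient estimator of \citet{KP}, with the weights $w$. When $\phi$ is the de La Vall\'ee Poussin kernel at $t$, it is the corresponding estimator of $\mu(t)$. The variable $\Xi(\phi)$ is the error of an oracle which uses equal weights and the true mean as control variate.

\begin{corollary}\label{cor:mean}
Assume (H1), (D1), $n\ge2$ and $\mu/f\in C^s$. Let $w$ be the rule constructed for Theorem \ref{th:order}, with $\delta>0$. If $\phi$ has degree at most $L\ge1$ in each variable, then $\widehat a(\phi)$ is unbiased and
\begin{multline*}
\EE\{\widehat a(\phi)-a(\phi)-\Xi(\phi)\}^2\\
\le\frac{C\|\phi\|_2^2}n\Big\{(\delta^2+\kappa)\|\tau\|_\infty^2+\|\mu/f\|_{C^s}^2\Big(\frac{L^D}{\delta^2n}\Big)^{2s/D}\Big\},
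\end{multline*}
with $C=C(s,D,C_0,C_1)$.
\end{corollary}

\begin{remark}
The oracle error is a sum of $N$ independent terms which do not involve $\mu$, and
\[
\Var\Xi(\phi)=\frac1n\int_\T\frac{\tau^2\phi^2}f+\frac{n-1}n\,\kappa\iint\gamma(t,u)\phi(t)\phi(u)\,{\rm d}t\,{\rm d}u .
\]
If $\kappa\to0$ and $L^D/n\ll\delta^2\ll1$, the bound in Corollary \ref{cor:mean} is $o(\|\phi\|_2^2/n)$. The factor $\varrho(D)>2$, which multiplies the first term with control neighbors, has therefore disappeared. Other smoothers also avoid it. Here this is achieved with exactly unbiased coefficients, all computed from a single vector of convex weights.
\end{remark}

Minimizing \eqref{eq:risk} along the curve of Theorem \ref{th:sharp} gives the best weights for a given noise level. With one observation per curve, no estimator, linear or not, does better, even at the second order.

\begin{theorem}\label{th:second}
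Assume (H1), (H2) and (D1), with $M_i=1$ for all $i$, Gaussian curves and errors, and a constant $\tau^2>0$. For an integer $s\ge1$,
\[
\inf_{\widetilde a}\sup_{\mu\in\mathcal W^s}n\,\EE\{\widetilde a-I(\mu)\}^2
=\tau^2+\Big(1+\frac{2s}D\Big)\Big(\frac{D\mathfrak c\tau^2}{2sn}\Big)^{\frac{2s}{2s+D}}\{1+o(1)\},
\]
where the infimum is over all estimators.
\end{theorem}

For the uniform design, $I(\mu)$ is the first Fourier coefficient. If moreover $D=1$, the second term is the bound of \citet{Pi} for estimating the whole function in $L^2$. Second-order terms of this type are known in partially linear and shift models \citep{GH,DGT}. The optimal weights in Theorem \ref{th:second} have $\varrho-1\asymp n^{-2s/(2s+D)}$, so in the presence of noise they do not integrate at the fastest rate.

\appendix
\section{Proofs}

We use two classical results. The first is the inequality of \citet{F}. If a martingale $M$ starts at zero, has increments bounded by $b$ and has predictable variation at most $v$, then
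\begin{equation}\label{eq:freedman}
\PP(\max|M|\ge z)\le2\exp\{-z^2/(2v+2bz)\}.
\end{equation}

The second is Weyl's law \citep{Me,BS}. Let $(\lambda_k^{\rm Neu})$ and $(\lambda_k^{\rm Dir})$ be the nondecreasing eigenvalues of the form $[\cdot]_s^2$ relative to $\|\cdot\|_2^2$, on $H^s(\T)$ and $H_0^s(\T)$ respectively. Both sequences satisfy
\[
\operatorname{card}\{k:\lambda_k\le x\}\sim(2\pi)^{-D}\omega_Dx^{D/(2s)},\qquad x\to\infty.
\]
Let $\mathfrak c_0$ be the value of $\mathfrak c$ for $f=1$. Integrating $(1-u^{s/D})^2$ and $u^{s/D}(1-u^{s/D})$ over $[0,1]$, we get, for any sequence with this counting function and $b_k=(1-\sqrt{\lambda_k/x})_+$,
\begin{equation}\label{eq:weyl}
\sum_kb_k^2\sim\frac{2s}D\sum_kb_k(1-b_k)\sim\mathfrak c_0\,x^{D/(2s)}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:nn}]
Let $\xi_q$ be the summand in \eqref{eq:nn} for $l=1$. Then
\[
\varrho(w^{\rm NN})=1+(n-1)\EE\xi_2^2+(n-1)(n-2)\EE\xi_2\xi_3.
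\]
Let $\mathcal V$ be the cell of $T_1$ when both $T_2$ and $T_3$ are removed, and let $\rho=\sup_{x\in\mathcal V}|x-T_1|$. If $\rho>u$, by convexity some $x\in\mathcal V$ is at distance $u$ from $T_1$. Take a $u/2$-net of $\T\cap\partial B(T_1,u)$ of bounded cardinality. One of the balls of radius $u/2$ centered in this net then contains none of $T_4,\dots,T_n$. Hence $\PP(\rho>u)\le C\exp(-cnu^D)$, and $\EE\rho^{kD}=O(n^{-k})$ for each $k$. Since $\mathcal V_1^{(2)}\subset\mathcal V$ and $\EE P(\mathcal V_1^{(2)})=1/(n-1)$,
\[
(n-1)\EE\xi_2^2=(n-1)\EE\big[P(\mathcal V_1^{(2)})\{1-P(\mathcal V_1^{(2)})\}\big]=1+O(1/n).
\]

Condition on all points except $T_2,T_3$, and put
\[
\beta(x,y)=\one\{x\in\mathcal V,\ |x-y|<|x-T_1|\}.
\]
The indicator of $\mathcal V_1^{(2)}$ is $\one_{\mathcal V}-\beta(\cdot,T_3)$, up to a null set. Let $\beta_0$ be $\beta$ centered in both variables. Then $\xi_2=h(T_2)-\beta_0(T_2,T_3)$ and $\xi_3=h(T_3)-\beta_0(T_3,T_2)$, with $h$ centered. Therefore $\EE\xi_2\xi_3=\EE\beta_0(T_2,T_3)\beta_0(T_3,T_2)$. The support of $\beta$ lies in $B(T_1,2\rho)^2$, so replacing $\beta_0$ by $\beta$ changes this expectation by $O(\EE\rho^{3D})=O(n^{-3})$. Next, $\EE\beta(T_2,T_3)\beta(T_3,T_2)$ is the integral with respect to $P^{\otimes3}({\rm d}t,{\rm d}x,{\rm d}y)$ of
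\[
\one\{|x-y|<|x-t|\wedge|y-t|\}\,\big[1-P\{B(x,|x-t|)\cup B(y,|y-t|)\}\big]^{n-3}.
\]
Multiply $x-t$ and $y-t$ by $\{nf(t)\}^{1/D}$. In the new variables the integrand is bounded by $\exp\{-c(|x|\vee|y|)^D\}$. By dominated convergence,
\[
\varrho(D)=2+\iint_{|x-y|<|x|\wedge|y|}\exp\big[-\vol\{B(x,|x|)\cup B(y,|y|)\}\big]\,{\rm d}x\,{\rm d}y.
\]

By symmetry we restrict to $|y|\le|x|$ and multiply by two. Rotate $x$ to $|x|\mathbf e$, and write $y=|x|u$ and $v=\omega_D|x|^D$. The constraint becomes $u_1>1/2$, and $\int_0^\infty ve^{-vW}{\rm d}v=W^{-2}$ gives the formula. Finally, $1\le W\le2$. The density of $U_1$ is even and nonincreasing on $[0,1]$, so $\PP(U_1>1/2)\le1/4$. The cap $\{|u|\le1,\ u_1>1/2\}$ lies in half of $B(\mathbf e/2,\sqrt3/2)$, which gives the other upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sum}]
Let $H(x,y)=\sum_kb_k\psi_k(x)\psi_k(y)$ and $\Gamma_l=\sum_{q=1}^nH(T_l,T_q)$. Let $\overline\psi_k$ be the sample mean of $\psi_k$, so that $n\EE\overline\psi_k^2=1$. Then
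\[
\EE\sum_l\frac{\Gamma_l}n=\sum_kb_k,\qquad
\EE\sum_lw_l\Gamma_l=n\sum_kb_k\EE[\widehat I(\psi_k)\overline\psi_k]\le\sum_kb_kS_w(\psi_k)^{1/2}.
\]
The weights sum to one, so the difference of the two expectations is
\[
\EE\sum_l(n^{-1}-w_l)(\Gamma_l-\EE\Gamma_1)\le\{\varrho(w)-1\}^{1/2}(\Var\Gamma_1)^{1/2}.
\]
Given $T_1$, the variables $H(T_1,T_q)$, $q\ge2$, are independent and centered. Thus $\Var\Gamma_1=(n-1)\sum_kb_k^2+\Var H(T_1,T_1)$, which proves \eqref{eq:sum}. For an unbiased rule, $\EE\sum_l(n^{-1}-w_l)H(T_l,T_l)=0$, so the term $q=l$ can be deleted from $\Gamma_l$ before applying the Cauchy--Schwarz inequality. The choice $b_k=\{1-S_w(\psi_k)^{1/2}\}_+$ gives \eqref{eq:sumunb}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
We condition on the permutation. Note that $n'\ge n(1-2/K)\ge n/2$, and that $n'P(Q)\asymp\nu_j\ge\zeta^22^{(J-j)D}$ for $Q\in\mathcal D_j$. By (H1), scaling and the equivalence of norms on polynomials, $|\bpsi_Q|\le C$.

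\smallskip\emph{Step 1: the weights.}
The function $\widetilde\varphi_q$ is built without $T_q$, so each summand of $\widehat I(\varphi)$ has expectation $I(\varphi)$. If $\varphi=1$, then $\widetilde\varphi_q$ is identically $1$ or identically $0$, so the weights sum to one. Collecting the coefficients of $\varphi(T_l)$ gives
\begin{equation}\label{eq:weights}
1-nw_l=\sum_{F\not\ni l}\sum_{j=0}^J\xi_{l,F,j},\qquad
\xi_{l,F,j}=\frac{Z_Q^\top A_QG_Q^{-1}\bpsi_Q(T_l)}{n'P(Q)}.
\end{equation}
Here $Q\in\mathcal D_j$ is the cube containing $T_l$, and $Z_Q$ has its final value for the fold $F$. This vector has bounded increments and does not move after its norm exceeds $z_j\ge1$. Hence
\[
|\xi_{l,F,j}|\le Cz_j/\nu_j=C\zeta\nu_J^{-1/2}2^{-(J-j)D/4},
\]
and (i) follows.

\smallskip\emph{Step 2: cubes are rarely closed.}
Fix $F$, $l\notin F$ and $Q\in\mathcal D_j$. The matrix $G_Q-\Id$ is a sum of $n'$ independent centered matrices. Their entries are bounded by $C/\nu_j$ and have total variance at most $C/\nu_j$. Setting aside the term with index $l$ and applying \eqref{eq:freedman} to each entry, we obtain
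\begin{equation}\label{eq:gram}
\EE(|G_Q-\Id|^2\mid T_l)\le C/\nu_j,\qquad \PP(|G_Q-\Id|>1/2\mid T_l)\le Ce^{-c\nu_j}.
\end{equation}
Given the points outside $F$, each coordinate of $Z_Q$ is a martingale with bounded increments and predictable variation at most $C\nu_j$. As $z_j\le\nu_j$, the conditional probability that $|Z_Q|$ ever exceeds $z_j$ is at most $C\exp(-cz_j^2/\nu_j)$. Let $\mathcal B_Q$ be the event that $Q$ fails to be open at some step. Since $\zeta\ge1$, we get
\begin{equation}\label{eq:bad}
\PP(\mathcal B_Q\mid T_l)\le C\exp\{-c\zeta^22^{(J-j)D/2}\}\le\pi_j:=C\zeta^{-2}4^{-(r+2)(J-j)}.
\end{equation}
For $j<J$, let $\mathcal B_Q^*$ be the union of the events $\mathcal B_{Q'}$ over the children $Q'$ of $Q$. Then $\PP(\mathcal B_Q^*\mid T_l)\le C\pi_j$, and outside $\mathcal B_Q^*$ all the sets $R_{Q,q}$ are empty. For $j=J$, outside $\mathcal B_Q\cup\mathcal B_\T$ all of them equal $Q$.

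\smallskip\emph{Step 3: proof of (ii).}
For $j<J$, the orthogonality of martingale increments gives $\EE(|Z_Q|^2\mid T_l)\le C\nu_j\pi_j$. Hence $\EE\xi_{l,F,j}^2\le C\pi_j/\nu_j$. For $j=J$, put
\[
\overline Z_Q=\sum_{q\in F}\{\bpsi_Q(T_q)-I(\bpsi_Q)\},\qquad
\overline\xi_{l,F}=\frac{\overline Z_Q^\top A_Q\bpsi_Q(T_l)}{n'P(Q)}.
\]
In the same way, $\EE(|Z_Q-\overline Z_Q|^2\mid T_l)\le C\nu_J\pi_J$. The vector $\overline Z_Q$ is independent of the points outside $F$, and $\EE|\overline Z_Q|^2\le C\nu_J$. Also, $|G_Q^{-1}-\Id|\le2|G_Q-\Id|$, whether or not $Q$ is admissible. Using \eqref{eq:gram} and $\zeta^2\le\nu_J$,
\[
\EE(\xi_{l,F,J}-\overline\xi_{l,F})^2\le C\nu_J^{-2}(\nu_J\pi_J+1)\le C\zeta^{-2}\nu_J^{-1}.
\]

The operator $A$ has the kernel
\[
A(x,y)=\sum_{Q\in\mathcal D_J}\bpsi_Q(x)^\top A_Q\bpsi_Q(y)/P(Q),
\]
whose squared norm in $L^2(P\otimes P)$ is $\tr A^2$. Given $T_l$, the variable $\sum_{F\not\ni l}\overline\xi_{l,F}$ is the centered sum of fewer than $n$ independent terms $A(T_q,T_l)/n'$. Its second moment is thus at most $n^{-1}(1-2/K)^{-2}\tr A^2$. Minkowski's inequality in \eqref{eq:weights} yields
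\[
\{n\EE(1-nw_l)^2\}^{1/2}\le\frac K{K-2}(\tr A^2)^{1/2}+\frac{CK}\zeta2^{JD/2}.
\]
Each $A_Q$ has the eigenvalue $1$, so $\tr A^2\ge2^{JD}$. This proves (ii).

\smallskip\emph{Step 4: proof of (iii).}
Let $u=\varphi-A\varphi$ and $v_q=A\varphi-\widetilde\varphi_q$. Then
\[
n\{\widehat I(\varphi)-I(\varphi)\}=\sum_q\{u(T_q)-I(u)\}+\sum_F\sum_{q\in F}\{v_q(T_q)-I(v_q)\}.
\]
Each inner sum is a martingale, so
\begin{equation}\label{eq:mart}
S_w(\varphi)^{1/2}\le\|u\|_P+K\max_q(\EE\Var_Pv_q)^{1/2}.
\end{equation}
If $\T$ is not open at step $q$, then $v_q=A\varphi$. Since $A$ is a contraction which fixes the constants, this case contributes at most $\pi_0\Delta_{-1}^2$ to $\EE\Var_Pv_q$. Otherwise,
\begin{equation}\label{eq:split}
\Var_Pv_q\le\sum_Q\int_{R_{Q,q}}(A\varphi-\widehat\varphi_Q)^2\,{\rm d}P.
\end{equation}
For every cube, let
\[
u_Q=\varphi\one_Q-\Pi_Q\varphi,\qquad y_Q=\frac{\sum_{l\notin F}\bpsi_Q(T_l)u_Q(T_l)}{n'P(Q)},\qquad g_Q=\bpsi_Q^\top A_QG_Q^{-1}y_Q.
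\]
Then $\|g_Q\|_P^2\le P(Q)|G_Q^{-1}y_Q|^2$, and $\widehat\varphi_Q=A_Q\Pi_Q\varphi+g_Q$ if $Q$ is admissible.

For $Q\in\mathcal D_J$, the integrand in \eqref{eq:split} is $g_Q^2$. The vector $y_Q$ is a sum of independent centered terms, so $\EE\|g_Q\|_P^2\le C\|u_Q\|_P^2/\nu_J$. These cubes contribute at most $C\Delta_J^2/\nu_J\le C\zeta^{-2}\|u\|_P^2$.

For $Q\in\mathcal D_j$ with $j<J$, the integrand is at most $3(u^2+u_Q^2+g_Q^2)$. The sets $R_{Q,q}$ of all these levels are disjoint and lie in cubes of $\mathcal D_J$ which are not open. So the terms $u^2$ contribute at most $3\pi_J\|u\|_P^2$ in total. Least squares fitting is a contraction for the empirical norm, and therefore
\[
\|g_Q\|_P^2\le2P(Q)\,y_Q^\top G_Q^{-1}y_Q\le\frac2{n'}\sum_{l\notin F}u_Q(T_l)^2.
\]
Because \eqref{eq:bad} holds conditionally on each $T_l$, it follows that
\[
\EE\big[\one_{\mathcal B_Q^*}(\|u_Q\|_P^2+\|g_Q\|_P^2)\big]\le C\pi_j\|u_Q\|_P^2 .
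\]
Summing all contributions,
\[
\EE\Var_Pv_q\le C\zeta^{-2}\Big\{\|u\|_P^2+\sum_{j=-1}^{J-1}4^{-(r+2)(J-j)}\Delta_j^2\Big\},
\]
and (iii) follows from \eqref{eq:mart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
\emph{Upper bound.} Take $r=2\lceil s\rceil$, $K=4$, $\zeta=1$ and $A_Q=\Id$. Let $J\ge0$ be the largest integer with $\delta^2\nu_J\ge C_*$, where $C_*\ge4$ is large enough for Proposition \ref{prop:rule}(i) to give $|nw_l-1|\le\delta$. If there is no such $J$, use equal weights and put $J=0$. In both cases $2^{JD}\asymp1+\delta^2n$ and
\begin{equation}\label{eq:simple}
S_w(\varphi)^{1/2}\le C\sum_{j=-1}^J2^{-(r+2)(J-j)}\Delta_j(\varphi).
\end{equation}
We always have $\Delta_j\le\Delta_{-1}$. On $\mathcal H^s$, Taylor's formula gives $\Delta_j\le C2^{-js}$. This proves the claims on the rule. As $\varrho(w)\le1+\delta^2$, the choice $\delta^2=\min(\epsilon,1)$ bounds $\mathcal E_n$.

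\smallskip\emph{Lower bound.} Let $p=2^{jD}$. Fix two nonzero, nonnegative smooth functions with disjoint supports in $(0,1)^D$, and rescale them to each $Q\in\mathcal D_j$. By (H1), they have a linear combination $h_Q$, with bounded coefficients, such that $I(h_Q)=0$ and $\|h_Q\|_P^2=1/p$. Let $(\chi_{k,Q})$ be a Hadamard matrix of order $p$, and let $\psi_k=\sum_Q\chi_{k,Q}h_Q$. These functions are centered, orthonormal and uniformly bounded, and $cp^{-s/D}\psi_k\in\mathcal H^s$. With $b_k=1$, inequality \eqref{eq:sum} gives
\[
1-\max_kS_w(\psi_k)^{1/2}\le\{\epsilon(n/p+C)\}^{1/2}.
\]
If $\epsilon\le\epsilon_0:=1/(8C)$, take the smallest $p=2^{jD}\ge8n\epsilon$, $j\ge0$. The right side is at most $1/2$, so $\sup_{\mathcal H^s}S_w\ge c(1+n\epsilon)^{-2s/D}$.

For $\epsilon>\epsilon_0$ we use the argument of \citet{B}. Take the smallest $p=2^{jD}\ge2n$. Place in each cube a rescaled nonnegative bump of height $cp^{-s/D}$, with an independent random sign. At least $p/2$ cubes contain no design point. Given the design and the observed values, the integral therefore has variance at least $cp^{-1-2s/D}$. Thus $\sup_{\mathcal H^s}S_w\ge cn^{-2s/D}$ for every rule.
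\end{proof}

The exact lower bounds use localized test functions, as in \citet{GN}.

\begin{lemma}\label{lem:test}
Assume (H1) and (H2), and let $\vartheta\in(0,1)$. For all large $\Lambda$ there are finitely many smooth functions $\psi_k$ and numbers $\lambda_k\in[1,\Lambda]$ with the following properties.
\begin{enumerate}[(a)]
\item The $\psi_k$ are centered and orthonormal in $L^2(P)$. They are orthogonal for the form $[\cdot]_s^2$, and $[\psi_k]_s^2\le\lambda_k$.
\item With $b_k=1-\sqrt{\lambda_k/\Lambda}$, the ratios of $\sum_kb_k^2$ and of $(2s/D)\sum_kb_k(1-b_k)$ to $\mathfrak c\Lambda^{D/(2s)}$ lie in $[1-\vartheta,1+\vartheta]$.
\item $\sum_k\psi_k^2\le C_\vartheta\sum_kb_k^2$ on $\T$, with $C_\vartheta$ independent of $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $\lambda'_k=\lambda^{\rm Dir}_{k+1}+1$ satisfies \eqref{eq:weyl}. Fix a large $x_0$, and choose $J$ with
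\begin{equation}\label{eq:J}
x_0\le2^{-2Js}\Lambda<4^sx_0.
\end{equation}
Fix $k_0$ with $\lambda'_{k_0}>4^sx_0C_1$. By density, there is a space of dimension $k_0+1$ of smooth functions with compact support in $(0,1)^D$, on which the $k$-th eigenvalue of the form is at most $\lambda_k^{\rm Dir}+1$.

Rescale this space to $Q\in\mathcal D_J$, keep the functions with $I(\psi)=0$, and diagonalize the form relative to $\|\cdot\|_P^2$. At most one dimension is lost. By the min--max principle, the $k$-th eigenvalue is at most
\[
\lambda_{Q,k}=2^{2Js}\lambda'_k/\inf_Qf,\qquad k\le k_0.
\]
Retain the eigenfunctions with $\lambda_{Q,k}\le\Lambda$, over all cubes. Then (a) holds, and $\lambda_{Q,k}\ge1$ for large $\Lambda$.

The indices retained in $Q$ are exactly those with $\lambda'_k\le x_Q:=2^{-2Js}\Lambda\inf_Qf$, and $x_Q\ge C_0x_0$. By (H2), $\mathfrak c_0\sum_Qx_Q^{D/(2s)}\sim\mathfrak c\Lambda^{D/(2s)}$. So (b) follows from \eqref{eq:weyl} if $x_0$ is large enough. Finally, the equivalence of norms on a fixed finite-dimensional space gives $\sum_k\psi_k^2\le C_\vartheta2^{JD}$. With (b) and \eqref{eq:J}, this proves (c).
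\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Fix $\vartheta\in(0,1)$.

\smallskip\emph{Lower bound.} Apply Lemma \ref{lem:test} with $\Lambda$ defined by $(1-\vartheta)^2\mathfrak c\Lambda^{D/(2s)}=n\epsilon$. Then $d:=\sum_kb_k^2\ge n\epsilon/(1-\vartheta)$. Suppose that $\varrho(w)\le1+\epsilon$ and $\sup_{\mathcal W^s}S_w\le1/\Lambda$. Since $\lambda_k^{-1/2}\psi_k\in\mathcal W^s$, we have $1-S_w(\psi_k)^{1/2}\ge b_k$. By \eqref{eq:sum} and (c),
\[
d^2\le\epsilon(nd+C_\vartheta^2d^2)\le(1-\vartheta+C_\vartheta^2\epsilon)\,d^2.
\]
This is impossible for small $\epsilon$. Hence $\mathcal E_n(\epsilon;\mathcal W^s)\ge1/\Lambda$ eventually.

\smallskip\emph{Upper bound.} Now define $\Lambda$ by $(1+\vartheta)^4\mathfrak c\Lambda^{D/(2s)}=n\epsilon$, and choose $J$ by \eqref{eq:J}. For $Q\in\mathcal D_J$, consider the form $[\cdot]_s^2$ with integration over $Q$, on $H^s(Q)$, relative to $\|\cdot\|_P^2$. Its eigenvalues satisfy $\lambda_k^Q\ge2^{2Js}\lambda_k^{\rm Neu}/\sup_Qf$. Let $\widetilde A$ be the operator which, on each cube, multiplies the $k$-th eigenfunction by Pinsker's weight $(1-(\lambda_k^Q/\Lambda)^{1/2})_+$. Then
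\[
\|\varphi-\widetilde A\varphi\|_P^2\le[\varphi]_s^2/\Lambda.
\]
By \eqref{eq:weyl} and (H2), if $x_0$ is fixed large enough,
\[
\tr\widetilde A^2\le\{1+\vartheta+o(1)\}\,\mathfrak c\Lambda^{D/(2s)}.
\]

Let $\Pi=\sum_{Q\in\mathcal D_J}\Pi_Q$ and $A=\Pi\widetilde A\Pi$. The blocks of $A$ are symmetric, have eigenvalues in $[0,1]$ and fix $\one_Q$. Moreover $\tr A^2\le\tr\widetilde A^2$, and
\[
\varphi-A\varphi=(\varphi-\Pi\varphi)+\Pi(\varphi-\widetilde A\varphi)+\Pi\widetilde A(\varphi-\Pi\varphi).
\]
Hence $\|\varphi-A\varphi\|_P\le\Lambda^{-1/2}+2\Delta_J(\varphi)$ on $\mathcal W^s$.

The set $\{[\varphi]_s\le1\}$ is precompact in $L^2(\T)$ modulo the polynomials of degree less than $s$, and the polynomials are dense. By scaling, for $r\ge s$ we thus have $\Delta_j\le c_r2^{-js}$ on $\mathcal W^s$ for all $j\ge0$, with $c_r\to0$ as $r\to\infty$. In view of \eqref{eq:J}, we can fix $r$ so that $2\Delta_J\le\vartheta\Lambda^{-1/2}$ on $\mathcal W^s$.

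Fix $K\ge4$ with $K/(K-2)\le1+\vartheta$. We have $\nu_J\asymp1/\epsilon\to\infty$, and we take $\zeta=\nu_J^{1/4}$. Proposition \ref{prop:rule} gives $\max_l|nw_l-1|=O(\epsilon^{1/4})$ and
\[
\varrho(w)-1\le\frac{1+o(1)}{1+\vartheta}\,\epsilon,\qquad
\sup_{\mathcal W^s}S_w\le\frac{(1+\vartheta)^2+o(1)}\Lambda .
\]
Letting $\vartheta$ tend to zero slowly completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
Let $g=\phi/f$ and $\widetilde w_l=w_l-1/n$. Then
\[
\widehat a(\phi)-a(\phi)-\Xi(\phi)=\{\widehat I(\mu g)-I(\mu g)\}+\sum_l\widetilde w_l\eta_lg(T_l).
\]
The two terms are centered and uncorrelated, and $\Xi(\phi)$ is centered.

The pairs $(T_l,w_l)$ are exchangeable, and $\kappa$ is the proportion of pairs of distinct labels which belong to the same curve. The second moment of the last sum is therefore
\[
\EE\sum_l\widetilde w_l^2\tau^2(T_l)g^2(T_l)+\kappa\,\EE\sum_{l\ne q}\widetilde w_l\widetilde w_q\gamma(T_l,T_q)g(T_l)g(T_q).
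\]
The first expectation is at most $\delta^2\|\tau g\|_P^2/n$. Adding the diagonal to the second bounds it by $\EE\{\sum_l\widetilde w_lh(T_l)\}^2$, where $h=(X-\mu)g$ is independent of the weights and the design. By Theorem \ref{th:order}, this is at most
\[
2\,\EE\{S_w(h)+\Var_Ph\}/n\le C\|\tau g\|_P^2/n.
\]

It remains to bound $S_w(\mu g)$. On each cube of $\mathcal D_j$, approximate $\mu/f$ by its Taylor polynomial and $\phi$ by its $L^2$ projection, both of degree $\lceil s\rceil-1$. The first error is uniformly at most $C\|\mu/f\|_{C^s}2^{-js}$. By the Bramble--Hilbert lemma and Parseval's identity, the second has $L^2(\T)$ norm at most $C\min\{1,(L2^{-j})^{\lceil s\rceil}\}\|\phi\|_2$. The product of the two polynomials has degree at most $r$. Hence
\[
\Delta_j(\mu g)\le C\|\mu/f\|_{C^s}(L2^{-j})^s\|\phi\|_2,
\]
which also holds for $j=-1$. Insert this in \eqref{eq:simple}.
\end{proof}

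\begin{proof}[Proof of Theorem \ref{th:second}]
Here the $\eta_l$ are independent $N(0,\tau^2)$ variables, independent of the design. Define $\Lambda_*$ by $\Lambda_*^{1+D/(2s)}=2sn/(D\mathfrak c\tau^2)$. The claimed second-order term is $(1+2s/D)/\Lambda_*$. The upper bound follows from \eqref{eq:risk} and Theorem \ref{th:sharp} with $\epsilon=2s/(D\tau^2\Lambda_*)$.

For the lower bound, apply Lemma \ref{lem:test} with $(\Lambda/\Lambda_*)^{1+D/(2s)}=(1+\vartheta)^{-2}$. Consider the prior $\mu=\theta_0+\sum_{k\ge1}\theta_k\psi_k$, with independent $\theta_k\sim N(0,v_k)$, an arbitrary $v_0>0$, and
\[
v_k=\frac{\tau^2}n\,\frac{b_k}{1-b_k},\qquad k\ge1.
\]
Then $I(\mu)=\theta_0$. In what follows, sums are over $k\ge1$.

By (a), $\mu\in\mathcal W^s$ on the event $\Omega=\{\sum_k\lambda_k\theta_k^2\le1\}$. We have $\lambda_kv_k=\tau^2\Lambda b_k(1-b_k)/n$. These numbers are uniformly $O(n^{-D/(2s+D)})$, and by (b) their sum is at most $1/(1+\vartheta)$. The Chernoff bound for Gaussian squares gives $\PP(\Omega^c)\le\exp\{-c_\vartheta n^{D/(2s+D)}\}$.

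Given the data, $\theta_0$ is Gaussian with variance
\[
v=\min_{w\in\mathbb R^n}\Big[v_0\Big(1-\sum_lw_l\Big)^2+\tau^2\sum_lw_l^2+\sum_kv_k\Big\{\sum_lw_l\psi_k(T_l)\Big\}^2\Big].
\]
Taking $w=(1,0,\dots,0)$ and using (b), (c) and $v_k\le\tau^2\Lambda/n$, we see that $v\le C$, uniformly in $n$ and $v_0$. A Gaussian variable $Z$, centered or not, satisfies $\EE Z^4\le3(\EE Z^2)^2$. By the conditional Cauchy--Schwarz inequality, any estimator thus satisfies
\[
\EE\{(\widetilde a-\theta_0)^2\one_\Omega\mid\text{data}\}\ge v\big[1-\{3\PP(\Omega^c\mid\text{data})\}^{1/2}\big].
\]
Its maximal risk is therefore at least $\EE v-C\PP(\Omega^c)^{1/2}$, and the last term is smaller than any power of $1/n$. As $v_0\to\infty$, $v$ increases to the minimum under the constraint $\sum_lw_l=1$. For the minimizing rule $w$, monotone convergence gives
\[
n\,\EE v\to\tau^2+\frac{\tau^2}n\Big[n\{\varrho(w)-1\}+\sum_k\frac{b_k}{1-b_k}S_w(\psi_k)\Big].
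\]

Let $d=\sum_kb_k^2=o(n)$. By \eqref{eq:sum}, (c) and the inequality $2\sqrt{xy}\le x+y$,
\[
2\sum_kb_k\{1-S_w(\psi_k)^{1/2}\}\le(n+C_\vartheta^2d)\{\varrho(w)-1\}+d.
\]
Also $2b\sqrt S\le bS/(1-b)+b(1-b)$ for $0\le b<1$. Adding these inequalities shows that the last square bracket is at least $\{1-o(1)\}\sum_kb_k$. Finally, by (b),
\[
\frac{\tau^2}n\sum_kb_k\ge(1-\vartheta)\Big(\frac\Lambda{\Lambda_*}\Big)^{D/(2s)}\frac{1+2s/D}{\Lambda_*}.
\]
Since $\vartheta$ is arbitrary, the lower bound follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abadie and Imbens(2006)]{AI} Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74:235--267.

\bibitem[Bakhvalov(2015)]{B} Bakhvalov, N. S. (2015). On the approximate calculation of multiple integrals. \emph{J. Complexity}, 31:502--516. Russian original, 1959.

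\bibitem[Birman and Solomjak(1980)]{BS} Birman, M. Sh. and Solomjak, M. Z. (1980). \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}. Amer. Math. Soc.

\bibitem[Cai and Yuan(2011)]{CY} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39:2330--2355.

\bibitem[Chernozhukov et al.(2018)]{CCD} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68.

\bibitem[Chopin and Gerber(2024)]{CG} Chopin, N. and Gerber, M. (2024). Higher-order Monte Carlo through cubic stratification. \emph{SIAM J. Numer. Anal.}, 62:229--247.

\bibitem[Chu and Marron(1991)]{CM} Chu, C.-K. and Marron, J. S. (1991). Choosing a kernel regression estimator. \emph{Statist. Sci.}, 6:404--419.

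\bibitem[Dalalyan et al.(2006)]{DGT} Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.}, 34:169--201.

\bibitem[Deville and S\"arndal(1992)]{DS} Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382.

\bibitem[Devroye et al.(2017)]{DGLW} Devroye, L., Gy\"orfi, L., Lugosi, G., and Walk, H. (2017). On the measure of Voronoi cells. \emph{J. Appl. Probab.}, 54:394--408.

\bibitem[Efromovich(1999)]{E} Efromovich, S. (1999). \emph{Nonparametric Curve Estimation}. Springer.

\bibitem[Freedman(1975)]{F} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118.

\bibitem[Golubev and H\"ardle(2000)]{GH} Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \emph{Math. Methods Statist.}, 9:160--175.

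\bibitem[Golubev and Nussbaum(1990)]{GN} Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. \emph{Ann. Statist.}, 18:758--778.

\bibitem[Kassi and Patilea(2025)]{KP} Kassi, O. and Patilea, V. (2025). Optimal inference for the mean of random functions. arXiv:2504.11025.

\bibitem[Kim and Henderson(2007)]{KH} Kim, S. and Henderson, S. G. (2007). Adaptive control variates for finite-horizon simulation. \emph{Math. Oper. Res.}, 32:508--527.

\bibitem[Krieg et al.(2022)]{KNS} Krieg, D., Novak, E., and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. \emph{Math. Comp.}, 91:2715--2738.

\bibitem[Leluc et al.(2025)]{LPSZ} Leluc, R., Portier, F., Segers, J., and Zhuman, A. (2025). Speeding up Monte Carlo integration: control neighbors for optimal convergence. \emph{Bernoulli}, 31:1160--1180.

\bibitem[M\'etivier(1977)]{Me} M\'etivier, G. (1977). Valeurs propres de probl\`emes aux limites elliptiques irr\'eguliers. \emph{M\'em. Soc. Math. France}, 51--52:125--219.

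\bibitem[Migliorati and Nobile(2022)]{MN} Migliorati, G. and Nobile, F. (2022). Stable high-order randomized cubature formulae in arbitrary dimension. \emph{J. Approx. Theory}, 275:105706.

\bibitem[Neumayer et al.(2026)]{NSU} Neumayer, S., Sch\"afer, M., and Ullrich, T. (2026). Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

\bibitem[Oates et al.(2017)]{OGC} Oates, C. J., Girolami, M., and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 79:695--718.

\bibitem[Patilea and Saidi(2026)]{PS} Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

\bibitem[Pinsker(1980)]{Pi} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission}, 16:120--133.

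\bibitem[Portier and Segers(2019)]{PSe} Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.}, 56:1168--1186.

\bibitem[Zhang and Wang(2016)]{ZW} Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.}, 44:2281--2321.

\bibitem[Zubizarreta(2015)]{Z} Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.}, 110:910--922.

\end{thebibliography}
\end{document}
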